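# Parallel solution of linear programs with few nearly degenerate variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear rates of matrix-free methods for linear programming are governed by worst-case quantities, which one nearly degenerate variable or one small singular value can spoil. We show that a few such exceptions are cheap. Let the constraint matrix have norm at most one. Suppose that some optimal primal-dual pair has norm at most $R$, that at most $p$ of its complementarity margins are below $2\tau$, where $\tau\le R$, and that the columns in its support have at most $p$ nonzero singular values below $1/d$, where $d\ge2$. Given these parameters, a deterministic parallel method reduces the infeasibilities and the duality gap to relative size $\varepsilon$ with $O(d(R/\tau+p)\log^4(1/\varepsilon))$ matrix-vector products. Neither uniqueness nor strict complementarity is needed. If the pair is strictly complementary, the optimal partition is identified at a cost only polylogarithmic in the smallest margin and the smallest singular value. The analysis assumes exact arithmetic. Besides the products, the method uses a low-rank matrix and complementarity subproblems of order $O(p\log(1/\varepsilon))$.

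**Keywords:** Linear Programming, Parallel Computing, Nash Equilibrium, Degeneracy, Matrix-Vector Complexity.

## 1. Introduction

Our aim is to estimate how many products with $A$ and $A^T$ are needed to solve the linear program

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\tag{1.1}$$

where $A$ is an $m\times n$ matrix, together with its dual

$$\max\{b^T\pi:\ A^T\pi+v=c,\ v\ge0\}.\tag{1.2}$$

We assume throughout that (1.1) has a solution and that the equations are scaled so that $\|A\|\le1$. Norms are Euclidean or spectral, and $\|a\|_M^2=a^TMa$. For an optimal solution $(x^*,\pi^*,v^*)$ we call the numbers $x_j^*+v_j^*$ its *margins* and denote the smallest one by $\xi$. We put $\mathcal B=\{j:x_j^*>0\}$ and write $1/\kappa$ for the smallest nonzero singular value of $A_{\mathcal B}$, with $\kappa=1$ if there is none. Solutions with $\xi>0$ are called strictly complementary. They always exist and all have the same set $\mathcal B$ [6].

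Kallio and Ruszczyński [8] turned (1.1)–(1.2) into a game whose players make simultaneous steps. They proved that the steps converge. For a unique, strictly complementary solution they also proved that the basis is eventually identified, and that convergence is linear from then on [8, Lemma 1 and Theorem 5]. The time of identification was not estimated.

Much more is now known, especially about the primal-dual hybrid gradient method (PDHG). With restarts it needs $O(\log(1/\varepsilon))$ steps times a factor determined by the Hoffman constant of the optimality system [1]. Bounds based on the geometry of level sets are given in [20]. Lu and Yang [13, 14] separate an identification stage from a local stage; see also [5]. Their estimates of the first stage are polynomial in the reciprocal of the smallest positive margin of the limit. For a unique solution, Xiong [19] obtains an explicit estimate of the first stage, which is at least of order $\|x^*+v^*\|_1/\xi$, followed by $O(\kappa\log(1/\varepsilon))$ steps. Liu, Lu and Ge [12] have recently shown that PDHG eventually solves a fixed linear system even on degenerate problems. Their identification time involves either the smallest positive margin polynomially or the global rate. The bound of Cole, Hertrich, Tao and Végh [4] avoids margins, but it is polynomial in the dimensions and in a circuit imbalance of the whole matrix.

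In each of these results a single bad variable, singular value or circuit can dominate the estimate. For linear equations the situation is better: conjugate gradients pay little for a few outlying eigenvalues [2]. We prove a result of this kind for linear programs, with outliers allowed among both the singular values and the margins.

Suppose that $\|(x^*,\pi^*)\|\le R$, that all but $p$ margins are at least $2\tau$, and that all but $p$ nonzero singular values of $A_{\mathcal B}$ are at least $1/d$, where $\tau\le R$ and $d\ge2$. Then

$$O\big(d\,(R/\tau+p)\log^4(1/\varepsilon)\big)\tag{1.3}$$

products give infeasibilities at most $\varepsilon R$ and a duality gap at most $\varepsilon R^2$ (Theorem 3). The numbers $\xi$, $\kappa$, $m$ and $n$ do not appear. If moreover $\xi>0$, then after

$$O\left(d\,(R/\tau+p)\log^4\frac{2\kappa(p+1)R}{\min(\tau,\xi)}\right)\tag{1.4}$$

products the set $\mathcal B$ is identified, and the iteration can be continued to a strictly complementary solution with ratio $(\kappa-1)/(\kappa+1)$ (Theorem 4). This ratio is the classical one of conjugate gradients. The new part is the cost (1.4) of reaching it.

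Every solvable problem satisfies these assumptions for some parameters. Our bounds are not smaller than the earlier ones on every instance, and the method needs more storage and auxiliary arithmetic than PDHG. Section 6 describes a family on which (1.3) is $O(n^{3/4}\log^4(1/\varepsilon))$, while the bounds of [1, 4, 19] are at least linear in $n$ and can be arbitrarily large.

The next two sections introduce a game that pushes the players away from degeneracy, and a method in which each player has a limited budget for this push. Sections 4 and 5 contain the analysis.

## 2. The game

For a triple $w=(x,\pi,v)$ define the infeasibilities

$$y=y(w)=b-Ax,\qquad z=z(w)=c-A^T\pi-v.$$

Fix an optimal solution $(x^*,\pi^*,v^*)$ and introduce the linear function

$$G(w)=(v^*)^Tx+(x^*)^Tv.$$

Since $y=-A(x-x^*)$, $z=-(v-v^*)-A^T(\pi-\pi^*)$ and $(x^*)^Tv^*=0$, every triple satisfies

$$z^T(x-x^*)-y^T(\pi-\pi^*)=G(w)-x^Tv,\tag{2.1}$$

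$$c^Tx-b^T\pi=G(w)-y^T\pi^*+z^Tx^*.\tag{2.2}$$

Let $\tau>0$. In our game the primal players $\mathbf P_j$, $j=1,\dots,n$, choose $x_j\ge0$ to minimize, and the dual player $\mathbf D$ chooses $\pi$ to maximize, the function

$$L_\tau(x,\pi)=c^Tx+\pi^T(b-Ax)+\frac12\sum_{j=1}^n[\tau-x_j]_+^2.\tag{2.3}$$

The last term is an exact regularization in the spirit of [15]. It acts on the primal and dual variables symmetrically.

**Theorem 1.** *Assume that some optimal solution has all margins greater than $\tau$. Then the Nash equilibria of (2.3) are exactly the optimal pairs $(x,\pi)$ whose margins are all at least $\tau$.*

**Proof.** Put $v=c-A^T\pi$. The equilibrium conditions are $Ax=b$, $x\ge0$ and $v_j\ge[\tau-x_j]_+$, with equality if $x_j>0$. Equivalently, the triple is feasible and $x_j+v_j\ge\tau$, with equality if $x_jv_j>0$. Optimal pairs with margins at least $\tau$ satisfy these conditions.

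Conversely, apply (2.1) to an equilibrium and the assumed solution. It gives

$$\sum_j\big(x_j^*v_j+v_j^*x_j-x_jv_j\big)=0.$$

A term with $x_jv_j=0$ is nonnegative. A term with $x_jv_j>0$ is positive, because $x_j^*v_j+v_j^*x_j>\tau\min(x_j,v_j)\ge x_jv_j$. Hence $x^Tv=0$. ∎

We want to use a value of $\tau$ far above the smallest margin. Some players then violate complementarity persistently, and we do not know in advance which ones. We shall therefore give every player a budget and charge it $x_jv_j$ at each step. Players who exhaust their budgets may be moved into a coalition, which acts jointly with $\mathbf D$. The inequality used in the last proof will show that this coalition stays small.

## 3. The method

The parameters are numbers $R\ge\tau>0$ and $d\ge2$ and an integer $p\ge0$. We set $N=\lceil1300R/\tau\rceil$.

The method consists of *rounds*. A round is specified by a number $t\ge1$ and a partition of the columns into sets $P$ (presumed positive), $Z$ (presumed zero) and $J$ (the coalition). Let $K=P\cup Z$. Let $D$ be diagonal, with $D_j=t$ on $P\cup J$ and $D_j=1/t$ on $Z$. Define

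$$Q=tA_PA_P^T+t^{-1}I,\qquad U=\frac{12R^2}{t},\qquad \beta=\frac{2U}{p+1},\qquad \mu=\frac{U}{N|J|},$$

the last only if $J\ne\emptyset$. Note that

$$A_KD_KA_K^T\preceq Q.\tag{3.1}$$

In place of $Q^{-1}$ we use a matrix $H$. At the start of a round it is a polynomial in $A_PA_P^T$ of degree $O(d\log 2t)$, given in the Appendix. We say that $H$ *passes* at a vector $r$ if

$$\|Hr\|_Q^2\le5\|r\|_H^2.\tag{3.2}$$

If it fails, we *correct* it by the symmetric rank-one formula

$$u=Hr,\qquad g=HQu-u,\qquad H\leftarrow H-\frac{gg^T}{g^TQu}.\tag{3.3}$$

By Lemma A, corrections decrease $H$ and preserve $H\succeq Q^{-1}$, and there are only finitely many of them.

The procedure $\mathrm{Solve}(r)$ starts from $u=0$ and makes $\lceil10\ln4t\rceil$ steps $u\leftarrow u+\frac15H(r-Qu)$. Before each step, $H$ is corrected until it passes at $r-Qu$. By Lemma A the result satisfies

$$\|u-Q^{-1}r\|_Q\le\frac1{4t}\|Q^{-1}r\|_Q.\tag{3.4}$$

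A round proceeds as follows.

**Initialization.** Set $\pi^0=\mathrm{Solve}(tA_Pc_P)$, $\sigma_y=0$, $\sigma_z=0$, and $\beta_j=\beta$ for $j\in K$.

**Prediction.** Compute

$$\hat x=-D\sigma_z,\qquad \hat\pi=\pi^0+\tfrac15H\sigma_y.$$

**Primal Step.** For each $j\in K$ let $a_j=\hat x_j-D_j(c_j-A_j^T\hat\pi)$ and

$$x_j=[a_j]_++D_j\theta_j,\qquad v_j=[-a_j]_+/D_j+\theta_j,$$

where $\theta_j\ge0$ is the smallest number for which $x_j+v_j\ge\tau$ or $x_jv_j\ge\beta_j$.

**Dual Step.** Find $\pi$, $x_J>0$ and $v_J>0$ such that, with $\hat y=b-A_K\hat x_K-A_Jx_J$,

$$\pi=\hat\pi+\tfrac15H\hat y,\qquad x_J=\hat x_J-t(c_J-A_J^T\pi-v_J),\qquad \tfrac12\mu\le x_jv_j\le\mu\quad(j\in J).\tag{3.5}$$

**Test.** Compute the infeasibilities $y,z$ of $w=(x,\pi,v)$. If $H$ fails at $\hat y$ or at $y-\hat y$, correct it once and discard $w$. Otherwise accept $w$, add $y$ to $\sigma_y$, add $z$ to $\sigma_z$, and subtract $x_jv_j$ from $\beta_j$ for $j\in K$. Return to the Prediction until $N$ triples have been accepted. The result of the round is their average $\bar w$.

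The Primal Step and the Dual Step are independent and can run simultaneously. With an unlimited budget, the Primal Step is the proximal step of $\mathbf P_j$ in the game (2.3).

The Dual Step is explicit if $J=\emptyset$. Otherwise, eliminating $\pi$ gives $v_J=Mx_J+f$, where $f$ is known and $M=t^{-1}I+\frac15A_J^THA_J$ is positive definite. The minimizer of

$$\tfrac12x_J^TMx_J+f^Tx_J-\tfrac34\mu\sum_{j\in J}\ln x_j$$

has $x_jv_j=\frac34\mu$. Thus (3.5) is a complementarity problem of order $|J|$ that can be solved by finitely many Newton steps (see, e.g., [11]), with no further access to $A$.

We can now state the whole method. Let $w^0$ be the result of a round with $t=1$ and $P=J=\emptyset$. Stage $s=0,1,\dots$ uses $t=t_s=(4/3)^s$ and has three parts.

**Classification.** With $w^s=(x,\pi,v)$, put

$$J=J_s=\{j:\max(x_j,v_j)<\tau/4\},\quad P=\{j\notin J:x_j\ge v_j\},\quad Z=\{j\notin J:x_j<v_j\}.$$

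**Play.** Carry out a round, obtaining $\bar w$, and compute $u=\mathrm{Solve}(y(\bar w))$. Form $\tilde w$ from $\bar w$ by adding $tA_P^Tu$ to $\bar x_P$ and $z(\bar w)_Z$ to $\bar v_Z$.

**Under-relaxation.** Set $w^{s+1}=\frac12(w^s+\tilde w)$.

Several ingredients are borrowed. The steps of a round combine Tseng's splitting [18] with Nesterov's dual extrapolation [16]. The two-level scaling is a crude form of interior-point scaling. The principle that a failed test should pay for a low-rank correction comes from the "smooth until proven guilty" method of Karmarkar, O'Carroll and Sidford for matrix games [9, 10], whose bounds are polynomial in $1/\varepsilon$. Here it is applied to a preconditioner.

## 4. Convergence

We shall use the following assumption.

**Margin Condition.** There is an optimal solution with $\|(x^*,\pi^*)\|\le R$ for which the set $S=\{j:x_j^*+v_j^*<2\tau\}$ has at most $p$ elements.

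From now on $G$, $\mathcal B$, $\xi$ and $\kappa$ refer to this solution. In Lemmas 1–3 we assume the Margin Condition and consider one round whose partition satisfies

$$\|x_Z^*\|^2+\|v_P^*\|^2\le R^2/t^2.\tag{4.1}$$

**Lemma 1.** *We have $W:=\|x^*\|_{D^{-1}}^2+5\|\pi^*-\pi^0\|_Q^2<2U$.*

**Proof.** The nonnegative function $F(\pi)=t\|c_P-A_P^T\pi\|^2+\|\pi\|^2/t$ equals $F(\pi^\circ)+\|\pi-\pi^\circ\|_Q^2$, where $\pi^\circ=Q^{-1}(tA_Pc_P)$. Therefore

$$\|\pi^*-\pi^\circ\|_Q^2\le F(\pi^*)=t\|v_P^*\|^2+\|\pi^*\|^2/t\le2R^2/t.$$

Since $\|c_P\|=\|A_P^T\pi^*+v_P^*\|\le2R$, we also have $\|\pi^\circ\|_Q^2\le F(0)\le4tR^2$. By (3.4), $\|\pi^0-\pi^\circ\|_Q\le R/(2\sqrt t)$, and so $\|\pi^*-\pi^0\|_Q^2\le4R^2/t$. Finally,

$$\|x^*\|_{D^{-1}}^2\le\|x^*\|^2/t+t\|x_Z^*\|^2\le2R^2/t.$$

Thus $W\le22R^2/t<2U$. ∎

Call $j\in K$ *exhausted* if $\beta_j=0$ at the end of the round. Put $\eta=33R/N$, $\bar y=y(\bar w)$ and $\bar z=z(\bar w)$. The next lemma is the central estimate.

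**Lemma 2.** *The result of the round satisfies $\bar x\ge0$, $\bar v\ge0$ and*

$$G(\bar w)\le\frac{8U}{N}=\frac{96R^2}{tN},\qquad \|\bar z\|_D^2+\|\bar y\|_{Q^{-1}}^2\le\frac{\eta^2}{t}.\tag{4.2}$$

*At most $3p$ players are exhausted, and $\bar x_j+\bar v_j\ge\tau$ for all other $j\in K$.*

**Proof.** Consider the function

$$\Psi=\tfrac12\|\sigma_z\|_D^2+\tfrac1{10}\|\sigma_y\|_H^2+\sigma_z^Tx^*-\sigma_y^T(\pi^*-\pi^0).$$

It starts at zero, and corrections of $H$ do not increase it.

Take an accepted step and put $\hat z=D^{-1}(\hat x-x)$. For $j\in K$ we have $x_j-D_jv_j=a_j$, that is, $\hat z_j=c_j-A_j^T\hat\pi-v_j$. Together with (3.5) this yields

$$z_J=\hat z_J,\qquad z_K-\hat z_K=-\tfrac15A_K^TH\hat y,\qquad y-\hat y=A_KD_K\hat z_K.$$

By (3.1) and the test at $\hat y$,

$$\|z-\hat z\|_D^2\le\tfrac1{25}\|H\hat y\|_Q^2\le\tfrac15\|\hat y\|_H^2.\tag{4.3}$$

By (3.1) and the test at $r=y-\hat y$,

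$$\|r\|_H^2=(A_K^THr)^TD_K\hat z_K\le\|Hr\|_Q\|\hat z\|_D\le\sqrt5\,\|r\|_H\|\hat z\|_D,$$

so that

$$\|y-\hat y\|_H^2\le5\|\hat z\|_D^2.\tag{4.4}$$

The step changes $\Psi$ by

$$-z^T(\hat x-x^*)+y^T(\hat\pi-\pi^*)+\tfrac12\|z\|_D^2+\tfrac1{10}\|y\|_H^2.$$

Substituting $\hat x=x+D\hat z$ and $\hat\pi=\pi-\frac15H\hat y$, and using (2.1), we can write this change as

$$x^Tv-G(w)+\tfrac12\big(\|z-\hat z\|_D^2-\|\hat z\|_D^2\big)+\tfrac1{10}\big(\|y-\hat y\|_H^2-\|\hat y\|_H^2\big).$$

By (4.3) and (4.4) it is at most $x^Tv-G(w)$.

We turn to the products $x_jv_j$. The choice of $\theta_j$ has three consequences for $j\in K$:

- $x_jv_j\le\beta_j$, so budgets stay nonnegative;
- if $x_j+v_j<\tau$, then $x_jv_j=\beta_j$, so acceptance exhausts the player;
- if $x_jv_j>0$, then $x_j+v_j\le\tau$.

The second one proves that $\bar x_j+\bar v_j\ge\tau$ for players who are not exhausted. The third one gives

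$$x_j^*v_j+v_j^*x_j\ge2\tau\min(x_j,v_j)\ge2x_jv_j,\qquad j\in K\setminus S.$$

Let $e$ be the total amount spent by the players in $K\setminus S$. All accepted triples have $x,v\ge0$, so summing the last inequality gives $NG(\bar w)\ge2e$.

The players in $K\cap S$ spend at most $p\beta$. The products over $J$ sum to at most $U$ during the round. Summing the changes of $\Psi$, we obtain at the end of the round

$$\Psi+NG(\bar w)-e\le p\beta+U.\tag{4.5}$$

Let $\sigma\ge0$ be defined by $\sigma^2=\|\sigma_z\|_D^2+\frac15\|\sigma_y\|_{Q^{-1}}^2$. From $H\succeq Q^{-1}$, the Schwarz inequality and Lemma 1,

$$\Psi\ge\tfrac12\sigma^2-\sigma\sqrt W\ge-\tfrac12W>-U.\tag{4.6}$$

Consequently,

$$e\le\tfrac12NG(\bar w)\le NG(\bar w)-e<p\beta+2U=(2p+1)\beta\le4U.$$

This proves the first inequality in (4.2). It also shows that at most $2p$ players outside $S$ are exhausted, and hence at most $3p$ in all.

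Finally, (4.5) gives $\Psi\le3U$, and then (4.6) gives $\sigma\le3\sqrt{2U}$. Since $\sigma_y=N\bar y$ and $\sigma_z=N\bar z$,

$$N^2\big(\|\bar z\|_D^2+\|\bar y\|_{Q^{-1}}^2\big)\le5\sigma^2\le90U\le(33R)^2/t.\qquad∎$$

The norms in (4.2) allow infeasibilities of order $\eta$ in some directions, however large $t$ is. The passage from $\bar w$ to $\tilde w$ removes them.

**Lemma 3.** *The triple $\tilde w$ satisfies*

$$\|\tilde w-\bar w\|\le\frac\tau8,\qquad \|(y(\tilde w),z(\tilde w))\|\le\frac{\tau}{2t},\qquad G(\tilde w)\le\frac{R\tau}{8t}.$$

**Proof.** Put $\eta_y=\sqrt t\,\|\bar y\|_{Q^{-1}}$ and $\eta_z=\sqrt t\,\|\bar z\|_D$, so that $\eta_y^2+\eta_z^2\le\eta^2$. By (3.4),

$$\|tA_P^Tu\|^2+\|u\|^2=t\|u\|_Q^2\le\big(\tfrac54\eta_y\big)^2.$$

Moreover, $\|\bar z_Z\|\le\eta_z$. Hence $\|\tilde w-\bar w\|\le2\eta\le\tau/8$.

Next, $y(\tilde w)=(\bar y-Qu)+u/t$. Using $\|Q\|\le2t$ and (3.4), we get

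$$\|y(\tilde w)\|\le\frac{\sqrt2\,\eta_y}{4t}+\frac{5\eta_y}{4t}\le\frac{2\eta_y}{t}.$$

The vector $z(\tilde w)$ vanishes on $Z$ and equals $\bar z$ elsewhere, so its norm is at most $\eta_z/t$. This proves the second assertion.

Only $\bar x_P$ and $\bar v_Z$ have been changed. Therefore (4.1) and (4.2) give

$$G(\tilde w)\le G(\bar w)+\frac{2\eta R}{t}\le\frac{162R^2}{tN}\le\frac{R\tau}{8t}.\qquad∎$$

**Theorem 2.** *Assume the Margin Condition. Then for every $s\ge0$ the triple $w^s=(x^s,\pi^s,v^s)$ satisfies*

$$x^s,v^s\ge0,\qquad \|(y(w^s),z(w^s))\|\le\frac{\tau}{t_s},\qquad G(w^s)\le\frac{R\tau}{4t_s},\qquad |J_s|\le3p(s+1),\tag{4.7}$$

*where $t_s=(4/3)^s$. In particular, $|c^Tx^s-b^T\pi^s|\le\frac54R\tau(3/4)^s$.*

**Proof.** The preliminary round satisfies (4.1), because $P=\emptyset$ and $t=1$. In that round $D=I$ and $Q=I$, and every member of $J_0$ must have been exhausted. So Lemma 2 gives (4.7) for $s=0$.

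Suppose that (4.7) holds for some $s$. Since $x_j^s\ge\tau/4$ on $P$ and $v_j^s\ge\tau/4$ on $Z$,

$$\sum_{j\in P}v_j^*+\sum_{j\in Z}x_j^*\le\frac{4G(w^s)}{\tau}\le\frac R{t_s}.\tag{4.8}$$

This implies (4.1), so Lemmas 2 and 3 apply to stage $s$. The maps $y$, $z$ and $G$ are affine. The bounds on them in Lemma 3 are half of those in (4.7), so averaging multiplies the latter by $3/4$, as required.

The triple $\tilde w$ need not have nonnegative $x$ and $v$. However,

$$w^{s+1}=\tfrac12\bar w+\tfrac12\big(w^s+(\tilde w-\bar w)\big).$$

The difference $\tilde w-\bar w$ has norm at most $\tau/8$ and affects only entries of $w^s$ that are at least $\tau/4$. Hence

$$x^{s+1}\ge\tfrac12\bar x,\qquad v^{s+1}\ge\tfrac12\bar v,\qquad \max(x_j^{s+1},v_j^{s+1})\ge\frac{\tau}{16}\quad(j\in K).\tag{4.9}$$

If $j\in K$ is not exhausted, then $x_j^{s+1}+v_j^{s+1}\ge\tau/2$, so $j\notin J_{s+1}$. Thus $|J_{s+1}|\le|J_s|+3p$, which completes the induction. The estimate of the gap follows from (2.2). ∎

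## 5. Rate of Convergence

Theorem 2 gives the ratio $3/4$ per stage. To estimate the cost of a stage we need one more assumption on the same optimal solution.

**Spectral Condition.** At most $p$ singular values of $A_{\mathcal B}$ lie in the interval $(0,1/d)$.

Both conditions can always be met. For example, one may take a strictly complementary solution with $p=0$, $\tau\le\xi/2$ and $d\ge\kappa$. A larger $p$ permits a larger $\tau$ and a smaller $d$.

**Theorem 3.** *Assume the Margin Condition and the Spectral Condition. For $\ell\ge1$, the triple $w^\ell$ is computed with*

$$O\big(d\,(\ell^2R/\tau+\ell^3+p\,\ell^4)\big)\tag{5.1}$$

*products with $A$ or $A^T$. The method stores $O(R/\tau+p\ell^2)$ vectors, and the subproblems (3.5) have order at most $3p\ell$.*

*In particular, for $0<\varepsilon\le1/2$, a triple with*

$$x,v\ge0,\qquad \|(b-Ax,\ c-A^T\pi-v)\|\le\varepsilon R,\qquad |c^Tx-b^T\pi|\le\varepsilon R^2$$

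*is found with $O(d(R/\tau+p)\log^4(1/\varepsilon))$ products. All implied constants are absolute.*

**Proof.** Consider stage $s$, with $t=t_s$. Let $j$ belong to the symmetric difference $P\triangle\mathcal B$ but not to $J\cup S$. Then either $j\in P$ and $v_j^*\ge2\tau$, or $j\in Z$ and $x_j^*\ge2\tau$. By (4.8),

$$|P\triangle\mathcal B|\le|J|+p+\frac{R}{2\tau t}.$$

Adding a column to a matrix increases its rank by zero or one. By interlacing, the same is true of the number of singular values that are at least $1/d$. So adding or deleting a column changes the number of singular values in $(0,1/d)$ by at most one. For $A_P$ this number therefore satisfies

$$\nu\le2p+3p(s+1)+\frac{R}{2\tau t}.\tag{5.2}$$

By Lemma A, the stage makes at most

$$\nu\log_2(1+t^2)=O\big(p(s+1)^2+R/\tau\big)$$

corrections. Each correction stores one vector and discards at most one step.

The stage also contains $N$ accepted steps and $O(s+1)$ steps of Solve. Forming $A_J^THA_J$ takes $|J|$ multiplications by $H$, and updating it after a correction takes one product with $A^T$. Every step and every correction needs $O(1)$ multiplications by $H$, $Q$, $A$ and $A^T$. A multiplication by $H$ costs $O(d(s+1))$ products. Hence the stage uses

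$$O\Big(d(s+1)\big(R/\tau+(s+1)+p(s+1)^2\big)\Big)$$

products. The preliminary round has $H=Q=I$ and uses $O(N)$ products. Summing over $s<\ell$ gives (5.1).

The order of the subproblems is bounded in (4.7). The last assertion follows from Theorem 2 with $\ell=\lceil\log_{4/3}(2/\varepsilon)\rceil$. ∎

We now pass to identification and to the asymptotic ratio. As in the finite termination of interior-point methods [21], we finish by projecting onto the guessed optimal faces.

**Final Phase.** Given $w^s$, let $B=\{j:x_j^s>v_j^s\}$ and set $x_j=0$ outside $B$. Starting from $(x_B^s,\pi^s)$, apply the minimal-error conjugate gradient method (Craig's method) to the system

$$A_Bx_B=b,\qquad A_B^T\pi=c_B.\tag{5.3}$$

Each step takes four products. We recall the standard estimate for this method [17]. Suppose that a linear system is consistent and that its nonzero singular values lie in $[1/\kappa,1]$. Then the iterates tend to the projection of the starting point onto the solution set, and their errors satisfy

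$$\|e_k\|\le\min(1,2q^k)\,\|e_0\|,\qquad q=\frac{\kappa-1}{\kappa+1}.\tag{5.4}$$

**Theorem 4.** *Assume that the Margin Condition and the Spectral Condition hold for a strictly complementary solution, not necessarily unique. Let $\zeta=\min(\tau,\xi)$. There is*

$$s_0=O\big(\log(2\kappa(p+1)R/\zeta)\big)$$

*such that, for every $s\ge s_0$, the Final Phase started from $w^s$ has $B=\mathcal B$. Its iterates $(x^{(k)},\pi^{(k)})$ have $x^{(k)}\ge0$ and converge to a strictly complementary optimal pair $(x^\infty,\pi^\infty)$, with*

$$\|(x^{(k)},\pi^{(k)})-(x^\infty,\pi^\infty)\|\le\zeta\left(\frac{\kappa-1}{\kappa+1}\right)^k.$$

*With the switch made at $s_0$, a point within distance $\varepsilon\zeta$ of this pair, $0<\varepsilon\le1/2$, is thus obtained with*

$$O\big(d(R/\tau+p)s_0^4+\kappa\log(1/\varepsilon)\big)$$

*products.*

**Proof.** Let $s\ge1$. We first show that

$$\max(x_j^s,v_j^s)\ge\rho:=\frac{\zeta}{96(p+1)s},\qquad j=1,\dots,n.\tag{5.5}$$

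Consider the round of stage $s-1$. For $j\in K$ the inequality follows from (4.9). For $j\in J$ we use an argument of Güler and Ye [7]. By (3.5) and the Schwarz inequality, $\bar x_j\bar v_j\ge\mu/2$. By (4.2),

$$x_j^*\bar v_j+v_j^*\bar x_j\le G(\bar w)\le8\mu|J|.$$

It follows that $\bar x_j\ge x_j^*/(16|J|)$ and $\bar v_j\ge v_j^*/(16|J|)$. Now (4.9) and $|J|\le3ps$ give (5.5).

Let $\mathcal N$ be the complement of $\mathcal B$. By (4.7),

$$\|(y(w^s),z(w^s))\|+\|(x^s_{\mathcal N},v^s_{\mathcal B})\|\le\frac{\tau}{t_s}+\frac{G(w^s)}{\xi}\le\gamma:=\frac{2R^2}{\zeta t_s}.\tag{5.6}$$

Choose $s_0\ge1$ so that

$$t_s/s\ge1152\,\kappa(p+1)R^2/\zeta^2\qquad\text{for all }s\ge s_0.$$

This can be done with $s_0$ of the stated order, and it means that $6\kappa\gamma\le\rho$. Comparing (5.5) with (5.6), we find that $B=\mathcal B$, that $x_j^s\ge\rho$ on $\mathcal B$, and that $v_j^s\ge\rho$ on $\mathcal N$.

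The system (5.3) is now consistent, because $(x_{\mathcal B}^*,\pi^*)$ solves it. Its initial residual is

$$\big(y(w^s)+A_{\mathcal N}x^s_{\mathcal N},\ \ z(w^s)_{\mathcal B}+v^s_{\mathcal B}\big),$$

which has norm at most $\gamma$. Hence $\|e_0\|\le\kappa\gamma$. By (5.4), all iterates stay within $2\kappa\gamma$ of the starting point. Therefore

$$x_j^{(k)}\ge\rho-2\kappa\gamma\ge\rho/2\quad(j\in\mathcal B),\qquad c_j-A_j^T\pi^{(k)}\ge\rho-\gamma-2\kappa\gamma\ge\rho/2\quad(j\in\mathcal N).$$

The limit satisfies (5.3) and these inequalities, so it is a strictly complementary solution. The rate follows from (5.4) and $2\kappa\gamma\le\zeta$. The number of products follows from Theorem 3. ∎

**Remark 1.** The parameters in Theorem 3 need not be known. Let $R$, $\tau$, $d$ and $p+1$ range over powers of two, with exponents $i_1,\dots,i_4$. Interleave the corresponding runs, giving each a share of the products proportional to $\prod_h(1+|i_h|)^{-2}$. All runs are well defined, because Lemma A uses neither condition. Stop when some run gives a triple with $x,v\ge0$ that meets prescribed absolute tolerances.

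Rounding $\tau$ down and the other parameters up preserves both conditions. Hence the bound for any admissible parameters is attained up to the factor $O(\prod_h(1+|i_h|)^2)$.

**Remark 2.** If $p=0$, the coalition is always empty and every step is explicit. In this case the stored corrections can be avoided as well. Replace $d$ by $\max(d,t_s)$ in the stages with $t_s\le R/\tau$. By Lemma A no corrections occur in these stages, and in later ones (5.2) gives $\nu=0$. The method then needs only $O(1)$ vectors, at an additional cost of $O((R/\tau)^2\log(2R/\tau))$ products.

## 6. Illustration

We report no experiments, and the constants above have not been optimized. Instead we compare the estimates on problems whose margins are evenly spread.

Let $n=2m$, and let $A$ be any matrix of norm at most one with a nonsingular $m\times m$ submatrix $A_{\mathcal B}$. Suppose that at most $n^{3/4}$ singular values of $A_{\mathcal B}$ are below $1/2$. These exceptional values may be arbitrarily small.

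Take complementary vectors $x^*,v^*\ge0$, with $x^*$ supported on $\mathcal B$, whose margins are $1/n,2/n,\dots,1$ in any order. Take any $\pi^*\in[-1,1]^m$, and put $b=Ax^*$ and $c=A^T\pi^*+v^*$. The solution is unique and strictly complementary, so the results of [8] and [19] apply.

Our two conditions hold with

$$R=\sqrt n,\qquad \tau=\tfrac12n^{-1/4},\qquad p=\lceil n^{3/4}\rceil,\qquad d=2.$$

Theorem 3 therefore gives $O(n^{3/4}\log^4(1/\varepsilon))$ products, uniformly over the family.

For comparison, suppose that the distance to the solution is bounded by

$$\Theta\,\big\|\big(Ax-b,\ [A^T\pi-c]_+,\ [c^Tx-b^T\pi]_+\big)\big\|$$

for all $(x,\pi)$ near the solution with $x\ge0$. Move $x_{\mathcal B}$ along a right singular vector for the smallest singular value of $A_{\mathcal B}$, with the sign that does not increase $c^Tx$. This shows that $\Theta\ge\kappa$.

Next, follow the primal or dual edge on which the zero partner of the margin $1/n$ rises to a small value $\delta$. This keeps feasibility and creates a gap $\delta/n$ at a distance at least $\delta$. Hence $\Theta\ge n$, even when the basis is well conditioned.

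| Approach | Estimate on this family |
|---|---|
| Reading $A$ row by row | $n/2$ products |
| Hoffman constant [1] | contains a factor at least $\max(n,\kappa)$ |
| Two-stage bound [19] | first stage of order at least $n^2$, second stage $\kappa\log(1/\varepsilon)$ |
| Circuit imbalance [4] | contains the factor $n^{1.5}m^2$ |
| Theorem 3 | $O(n^{3/4}\log^4(1/\varepsilon))$ products |

Table 1: Guarantees for evenly spread margins. The number $\kappa$ is unbounded on the family.

For accuracy $\varepsilon=n^{-O(1)}$, the method thus uses asymptotically fewer products than it takes to read the matrix. The comparison concerns products with $A$ and $A^T$ only. When $p$ is this large, the subproblems (3.5) may dominate the arithmetic unless the products are expensive. We do not know whether the factor $d(R/\tau+p)$ is optimal.

## Appendix

Let $k=\lceil\frac d2\ln2t\rceil$, let $T_k$ be the Chebyshev polynomial of degree $k$, and define

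$$\omega(\lambda)=\frac{d^2+1-2d^2\lambda}{d^2-1},\qquad \varphi(\lambda)=\frac{T_k(\omega(\lambda))}{T_k(\omega(-t^{-2}))},\qquad h(\lambda)=t\,\frac{1+t^2\lambda\varphi(\lambda)^2}{1+t^2\lambda}.$$

The last numerator vanishes at $\lambda=-t^{-2}$, so $h$ is a polynomial of degree $2k$. Each round starts with $H=h(A_PA_P^T)$. The rank-one terms of (3.3) are stored separately, so a multiplication by $H$ always costs $O(d\log2t)$ products with $A$ or $A^T$.

We count the corrections by means of a determinant, a device familiar from the theory of quasi-Newton methods [3].

**Lemma A.** *Let $\nu$ be the number of singular values of $A_P$ in $(0,1/d)$. For any sequence of corrections (3.3), made at vectors where (3.2) fails, the matrices $H$ are nonincreasing and satisfy $H\succeq Q^{-1}$. There are at most $\nu\log_2(1+t^2)$ corrections, and none if $t\le d$. The procedure Solve satisfies (3.4).*

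**Proof.** Put $X=Q^{1/2}HQ^{1/2}$ and let $X_0$ be its initial value. The eigenvalues of $X_0$ are $1+t^2\lambda\varphi(\lambda)^2$, where $\lambda\in[0,1]$ runs over the eigenvalues of $A_PA_P^T$.

We have $|\varphi|\le1$ on $[0,1]$. On $[d^{-2},1]$ we have $|\varphi|\le1/t$, because $|\omega|\le1$ there and

$$T_k(\omega(-t^{-2}))\ge T_k(\omega(0))\ge\frac12\left(\frac{d+1}{d-1}\right)^k\ge\frac12e^{2k/d}\ge t.$$

So all eigenvalues of $X_0$ lie in $[1,1+t^2]$, and at most $\nu$ of them exceed $2$. If $t\le d$, none exceeds $2$.

With $a=Q^{-1/2}r$, the test (3.2) reads $a^TX^2a\le5a^TXa$. In particular, it never fails if $t\le d$. Suppose that $X\succeq I$ and that the test fails, and put $f=Xa=Q^{1/2}Hr$. By the Schwarz inequality,

$$\frac{f^TXf}{f^Tf}=\frac{a^TX^3a}{a^TX^2a}\ge\frac{a^TX^2a}{a^TXa}>5.$$

With $Y=X-I\succeq0$, the correction replaces $X$ by

$$X'=X-\frac{Yff^TY}{f^TYf}.$$

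The denominator is positive, and the Schwarz inequality gives $I\preceq X'\preceq X$. Since $YX^{-1}Y=Y-(I-X^{-1})$,

$$\frac{\det X'}{\det X}=1-\frac{f^TYX^{-1}Yf}{f^TYf}=\frac{f^T(I-X^{-1})f}{f^TYf}\le\frac14.$$

Let $X_i$ be the matrix after $i$ corrections. Then $X_i\succeq I$, and $X_0-X_i$ is positive semidefinite of rank at most $i$. By interlacing, $\det X_0/\det X_i$ is at most the product of the $\min(i,m)$ largest eigenvalues of $X_0$. Thus

$$4^i\le\frac{\det X_0}{\det X_i}\le2^i(1+t^2)^\nu,$$

which is the required bound on $i$.

Finally, consider a step of Solve with residual $r'=r-Qu$. Since $H$ passes at $r'$ and $H\succeq Q^{-1}$,

$$\big\|r'-\tfrac15QHr'\big\|_{Q^{-1}}^2=\|r'\|_{Q^{-1}}^2-\tfrac25\|r'\|_H^2+\tfrac1{25}\|Hr'\|_Q^2\le\tfrac45\|r'\|_{Q^{-1}}^2.$$

We have $\|r'\|_{Q^{-1}}=\|u-Q^{-1}r\|_Q$ and $(4/5)^{5\ln4t}\le1/(4t)$, so (3.4) follows. ∎
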